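\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\X}{\mathcal X}
\newcommand{\En}{\mathcal E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Sp}{\mathcal S}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathrm E}

\begin{document}

\title{Performing Nonlinear Blind Source Separation\\ at the Optimal Rate with Spectral Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear blind source separation (BSS) seeks independent sources $s(t)$ behind a multicomponent time series $x(t)$. Levin required independence in $(s,\dot s)$-space and showed that, for generic data, separability can be tested and the sources constructed by means of invariants of the local velocity distribution. This paper removes the genericity assumption and determines how much data the problem requires. The invariants used here are eigenfunctions defined by the second-order velocity correlation. If the data are bounded, with nonsingular density and velocity correlation, two systems of linear equations turn these eigenfunctions into the only possible sources. For $N$ scalar sources and an unknown mixing function of smoothness $\beta>2$, the mean squared error after $n$ samples is $O(n^{-1}\log n)$ if $N=2$ and $O(n^{-2\beta/(2\beta+N-2)})$ if $N\ge3$. The sources may be identically distributed and may have Gaussian velocities. An analytic example shows that no method can improve these rates, including the logarithm. For sources of unknown number and dimensionality, the finest separation is shown to be unique and is constructed.
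\end{abstract}

\section{Introduction}

A sensor that is exposed to several unrelated processes usually reports a mixture of them, and the mixture is often nonlinear. Blind source separation (BSS) is the task of recovering the individual processes without a model of them or of the sensor. For linear mixtures, much is known about when this can be done and how much data it takes. For nonlinear mixtures, far less is known, especially about the second question.

Let $x(t)$ be a time series with $N\ge2$ components. The problem is to decide whether
\begin{equation}\label{mix}
x(t)=f[s(t)]
\end{equation}
for some invertible $f$ and some independent sources $s_k$, and, if so, to compute the sources. When only the values of the $s_k$ are required to be independent, there are infinitely many essentially different solutions~\cite{HP}. Levin~\cite{L08} therefore required the probability density function (PDF) of the sources and their velocities to factorize:
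\begin{equation}\label{fact}
\rho_S(s,\dot s)=\prod_k\rho_k(s_k,\dot s_k).
\end{equation}

He gave three procedures for this problem. The first~\cite{L08} uses two derivatives of the local velocity correlation and finishes with linear BSS. The second~\cite{L09}, which is the starting point of this paper, was designed to need less data. It forms scalar invariants from higher-order local correlations, and its main theorem says that the data are separable if and only if their PDF factorizes in coordinates built from those invariants. The third~\cite{L17} integrates vector fields obtained from fourth-order correlations.

The theorem of~\cite{L09} holds only for generic data: a fourth-order matrix must have distinct eigenvalues, and the invariants must embed the state space. Both requirements fail when the local velocity distributions are Gaussian, as they are for mechanical systems in thermal equilibrium. In addition, the saving in data is supported by an experiment rather than a bound. Uniqueness is asserted in~\cite{L09} but is left unproved in~\cite{L17}, where multidimensional sources are allowed. Under a boundedness hypothesis stated in Section II, this paper proves the following.
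\begin{enumerate}
\item Separability can be tested, and the sources constructed, with no genericity assumption and no derivatives of the local correlation (Theorem~\ref{exact}).
\item If the mixing function has H\"older smoothness $\beta>2$, the best possible worst-case mean squared error of scalar sources recovered from $n$ samples of $(x,\dot x)$ has the order
\begin{equation}\label{rate}
\delta_n^2=\begin{cases}n^{-1}\log n,&N=2,\\ n^{-2\beta/(2\beta+N-2)},&N\ge3.\end{cases}
\end{equation}
A procedure consisting of linear algebra attains this rate (Theorem~\ref{upper}), and no method improves it (Theorem~\ref{lower}).
\item If the sources may have any dimensionality, there is a unique finest separation, and it can be constructed from the same invariants (Theorem~\ref{multi}).
\end{enumerate}
The rate (\ref{rate}) is faster than $n^{-2\beta/(2\beta+N)}$, the optimal rate for learning an equally smooth function from noisy \emph{labeled} examples~\cite{Stone}.

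The method builds on the spectral approaches of Singer~\cite{Singer}, Singer and Coifman~\cite{SC}, and Sprekeler, Zito, and Wiskott~\cite{SZW}. Those authors observed that the eigenfunctions of separable data are products and that the first eigenfunction of a scalar source is monotonic. The idea of discarding functions of slower sources comes from~\cite{SZW}, whose analysis needs sources with different time scales. Repeated eigenvalues are considered in~\cite{Singer} for linear mixtures. Here these ideas are turned into linear equations that remain uniformly well conditioned through all coincidences of eigenvalues. Other work on temporal sources establishes identifiability~\cite{HM,SO} and consistency~\cite{SO}. The finite-sample results in~\cite{LF,Jiang} concern contrastive learning with auxiliary variables and network classes of controlled complexity. None of these papers determines the optimal rate over a nonparametric class of mixing functions.

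Regularized estimates of diffusion eigenfunctions are studied in~\cite{PB,Kostic}. Optimal rates for weighted Laplacians appear in~\cite{GLV,CD}, and the exponent in (\ref{rate}) occurs in~\cite{CD}. There the metric is prescribed and the information comes from the state space density. In the present problem, the metric and the domain are unknown, the domain has corners, and the state space density may carry no information about $f$.

Section II describes the method and bounds its error. Section III applies it to an analytic example, which also yields the lower bound. Section IV discusses the scope of the results, and the appendix treats multidimensional sources.

\section{Method}

\subsection{Constructing the sources}

We first construct scalar functions on the state space. We then work out what separability implies about them and convert those implications into a procedure.

Throughout, $x(t)$ is a stationary process with absolutely continuous paths, and its state has a PDF $\rho(x)$ on a connected open set $\X\subset\mathbb R^N$. Brackets denote averages over the distribution of $(x,\dot x)$. For a function $u(x)$, write $\|u\|^2=\av{u^2}$ and $\dot u=\nabla u\cdot\dot x$. A \emph{coordinate transformation} is a bijection between open sets that is locally Lipschitz in both directions; every diffeomorphism is one. In this section, the data are \emph{separable} if (\ref{mix}) holds with a coordinate transformation $f$ from a product of $N$ intervals onto $\X$, and the pairs $(s_k,\dot s_k)$ are independent. Let
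\[
C(x)=\operatorname{Cov}(\dot x\mid x)
\]
be the local velocity correlation. The standing hypothesis is:
\begin{itemize}
\item[(H)] In some coordinate system, $\X$ is a bounded Lipschitz domain on which $\rho$ and the eigenvalues of $C$ are bounded above and away from zero.
\end{itemize}
Neither $\rho$ nor $C$ has to be continuous. Define
\[
\En(u,v)=\av{\nabla u^TC\nabla v},\qquad A(u,v)=\En(u,v)+\av{uv},
\]
and let $\Hs$ be the space of weakly differentiable functions with $A(u,u)<\infty$. In the coordinates of (H), this is the Sobolev space $H^1(\X)$, which embeds compactly in $L^2$. Hence there is an orthonormal basis $\phi_0=1,\phi_1,\ldots$ of $L^2(\rho)$ such that
\begin{equation}\label{eig}
\En(\phi_p,v)=\lambda_p\av{\phi_pv}\quad(v\in\Hs),\qquad 0=\lambda_0<\lambda_1\le\cdots\to\infty.
\end{equation}
Like all Neumann eigenfunctions of a uniformly elliptic operator on such a domain, the $\phi_p$ are bounded~\cite{Davies}. Because $C$ is a contravariant tensor, $\En$ is the same in every coordinate system. Thus the $\phi_p$ are scalars, up to constant orthogonal transformations within eigenspaces.

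Two linear systems will be used. For the first, put $I_{ijp}=\av{\phi_i\phi_j\phi_p}$ and $t_+=\max(t,0)$. Let $F$ be the space of finite sums $w=\sum_pw_p\phi_p$ that satisfy
\begin{equation}\label{F}
\av w=0,\qquad \sum_p(\lambda_p-\lambda_i)_+(\lambda_p-\lambda_j)_+I_{ijp}\,w_p=0\quad\text{for all }i,j.
\end{equation}
This space does not depend on the choice of eigenbasis. For the second, let $y$ be a bounded random vector, and regard its $r$th cumulant $\kappa_r$ as a symmetric $r$-linear form. The unknown is a symmetric matrix $Q$ such that, for all vectors $\xi_i$,
\begin{equation}\label{Q}
\kappa_r(Q\xi_1,\xi_2,\ldots,\xi_r)=\kappa_r(\xi_1,Q\xi_2,\ldots,\xi_r)\qquad(r\ge3).
\end{equation}

Now suppose that the data are separable. In source coordinates, the state space PDF is $\prod_k\rho_k(s_k)$, and $C$ is diagonal with entries $c_k(s_k)$. These functions may be taken to be bounded above and away from zero, on bounded intervals. Indeed, replacing $s_k$ by $\int c_k^{-1/2}ds_k$ makes $c_k=1$. The Jacobian determinant of $s$ with respect to the coordinates of (H) then has modulus $(\det C)^{-1/2}$. So $\prod_k\rho_k$ is bounded above and away from zero, which also forces the intervals to be bounded.

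Each source therefore has a regular Sturm--Liouville problem
\begin{equation}\label{SL}
-(\rho_kc_k\psi')'=\mu\rho_k\psi,\qquad \rho_kc_k\psi'=0\text{ at both ends}.
\end{equation}
Its eigenvalues $0=\mu_{k,0}<\mu_{k,1}<\cdots$ are simple. Its orthonormal eigenfunction $\psi_{k,l}$ has exactly $l$ zeros, at each of which $\rho_kc_k\psi_{k,l}'\ne0$, and the zeros of consecutive eigenfunctions strictly interlace~\cite{Zettl}. Take each eigenfunction to be positive at the left end. The next lemma uses the Wronskian argument of Krein and Adler~\cite{Adler}.

\begin{lemma}\label{wr}
The function $\psi_{k,1}$ is a decreasing coordinate transformation, and $\av{\psi_{k,1}\psi_{k,l}\psi_{k,l+1}}>0$ for every $l$.
\end{lemma}

\begin{IEEEproof}
Omit $k$ and put $W_l=\rho c(\psi_l'\psi_{l+1}-\psi_l\psi_{l+1}')$. This continuous function vanishes at both ends, and
\[
W_l'=(\mu_{l+1}-\mu_l)\rho\,\psi_l\psi_{l+1}.
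\]
At the $j$th zero of $\psi_{l+1}$, the signs of $\rho c\psi_{l+1}'$ and $\psi_l$ are $(-1)^j$ and $(-1)^{j-1}$. At the $j$th zero of $\psi_l$, both $\rho c\psi_l'$ and $\psi_{l+1}$ have sign $(-1)^j$. Thus $W_l>0$ at all of these points. It is strictly monotonic on each of the intervals that they cut out, so it is positive throughout the interior. Since $W_0=-\rho c\psi_1'$, the first statement follows. Integration by parts gives the second:
\[
(\mu_{l+1}-\mu_l)\av{\psi_1\psi_l\psi_{l+1}}=-\int\psi_1'W_l>0.
\]
\end{IEEEproof}

By Fubini's theorem, the products $\prod_k\psi_{k,l_k}(s_k)$ satisfy (\ref{eig}) with eigenvalues $\sum_k\mu_{k,l_k}$. They are complete, so we may use them as the $\phi_p$. We claim that $F$ is spanned by the $N$ functions
\begin{equation}\label{sigma}
\sigma_k=\psi_{k,1}(s_k).
\end{equation}
If $\phi_p=\sigma_k$ and $\lambda_i,\lambda_j<\lambda_p$, neither $\phi_i$ nor $\phi_j$ involves $s_k$, so $I_{ijp}=0$. Hence $\sigma_k\in F$. Conversely, the following equations in (\ref{F}) eliminate all other coefficients.
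\begin{itemize}
\item[(E1)] The first equation gives $w_0=0$.
\item[(E2)] If $\phi_p$ involves more than one source, write $\phi_p=\phi_i\phi_j$, where the factors are nonconstant and involve disjoint sets of sources. Equation $(i,j)$ reads $\lambda_i\lambda_jw_p=0$.
\item[(E3)] If $\phi_i=\psi_{k,1}$ and $\phi_j=\psi_{k,l}$ with $l\ge1$, equation $(i,j)$ involves only the coefficients of $\psi_{k,l'}$ with $l'>l$. By Lemma~\ref{wr}, the coefficient of $\psi_{k,l+1}$ has a positive multiplier. Since $w$ is a finite sum, downward induction on $l$ eliminates every $\psi_{k,l'}$ with $l'\ge2$.
\end{itemize}

Next, take $y=\sigma$ in (\ref{Q}). All cross-cumulants vanish, so every diagonal $Q$ is a solution. Taking $\xi_1$ along axis $l$ and the other arguments along axis $k\ne l$ gives
\begin{equation}\label{offdiag}
Q_{kl}\,\kappa_r(\sigma_k)=0.
\end{equation}
A bounded nonconstant variable is not Gaussian, so some cumulant of order $r\ge3$ is nonzero. Hence the solutions are exactly the diagonal matrices.

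These facts lead to the following procedure, which can be carried out in any coordinate system.
\begin{enumerate}
\item Compute the $\phi_p$ and $\lambda_p$ from (\ref{eig}).
\item Solve (\ref{F}). If $\dim F\ne N$, declare the data inseparable. Otherwise, let $y$ list an orthonormal basis of $F$.
\item Solve (\ref{Q}). Unless there is an orthonormal basis of $\mathbb R^N$ in which the solutions are exactly the diagonal matrices, declare the data inseparable.
\item Let $\sigma(x)$ list the components of $y(x)$ in that basis.
\item Declare the data separable if and only if $\sigma$ is a coordinate transformation onto a product of intervals and the pairs $(\sigma_k,\dot\sigma_k)$ are independent.
\end{enumerate}

\begin{theorem}\label{exact}
Under (H), the verdict of this procedure is correct. If the data are separable, every set of sources is obtained from $\sigma$ by a permutation and strictly monotonic component-wise transformations.
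\end{theorem}

\begin{IEEEproof}
If step 5 accepts the data, it exhibits a separation. Conversely, given any separation $s$, the preceding calculations show that steps 2 and 3 succeed and that step 4 returns (\ref{sigma}), up to order and signs. By Lemma~\ref{wr}, these functions are component-wise coordinate transformations of $s$, so step 5 accepts.
\end{IEEEproof}

\subsection{Using a finite amount of data}

Suppose that $(x,\dot x)$ is observed at the times $1,\ldots,n$. Fix $\beta>2$ and $K>1$. Let $C^\beta$ denote the H\"older class whose derivatives of order $\lceil\beta\rceil-1$ have exponent $\beta-\lceil\beta\rceil+1$. Let $\mathcal P$ be the class of separable time series with the following properties.
\begin{itemize}
\item[(a)] Each source ranges over $[0,1]$. The functions $\rho_k$ and $c_k$ are at least $1/K$ and have $C^{\beta-1}$ norms at most $K$.
\item[(b)] The function $f$ extends to $[-1,2]^N$, where it has $C^\beta$ norm at most $K$ and satisfies $|f(s)-f(s')|\ge|s-s'|/K$.
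\item[(c)] The velocities satisfy $\av{e^{|\dot s|/K}}\le K$. The joint law of the samples up to time $0$ and the samples from time $l$ onward is within $Ke^{-l/K}$, in total variation, of the product of their laws.
\end{itemize}
Condition (c) is exponential absolute regularity together with a tail bound. The sources need not differ from one another, and $\X$ is unknown. Below, $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants depending only on $N,\beta,K$. Sample averages and norms are written $\av{\cdot}_n$ and $\|\cdot\|_n$, and $\E$ is the expectation over the sample.

Stationarity gives $\av{h'(s_k)\dot s_k}=0$ for every smooth $h$. Together with independence, this shows that the local mean velocity vanishes. Consequently $\En(u,v)=\av{\dot u\dot v}$, and $C(x)$ never has to be estimated.

Let $\T$ be the cube $[-2K,2K]^N$ with opposite faces identified. Let $\Sp$ be the space of real trigonometric polynomials on $\T$ with frequency indices $|\nu|\le J$, where
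\[
J=n^{1/(2\beta+N-2)}.
\]
Fix an integer $m>\beta+N$, and put
\[
A_n(u,v)=\av{\dot u\dot v+uv}_n,\qquad R(u,v)=J^{2-2m}(u,v)_{H^m(\T)},\qquad\hat A=A_n+R.
\]
Step 1 is replaced by the matrix eigenvalue problem
\begin{equation}\label{emp}
\hat A(\hat\phi_p,v)=(1+\hat\lambda_p)\av{\hat\phi_pv}_n\qquad(v\in\Sp).
\end{equation}
The finite eigenvalues are listed in increasing order. The corresponding $\hat\phi_p\in\Sp$ are normalized to be an orthonormal basis of the restrictions of $\Sp$ to the sample.

Four constants, depending only on $N,\beta,K$, are needed. By the min--max principle and (a), $\lambda_p\asymp p^{2/N}$ and $\mu_{k,1}\asymp1$. So we can fix $q_0<q_1$ such that $\lambda_{q_0}>\max_k\mu_{k,1}$ and $\lambda_{q_1}\ge\lambda_{q_0}+1$ throughout $\mathcal P$. Fix a bound $B$ on the length of $(\phi_0(x),\ldots,\phi_{q_1}(x))$, which exists by (R2) below. Finally, fix an even $r_0\ge4$ with $(r_0-1)!!\ge B^{r_0}+1$. The remaining steps are modified as follows.
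\begin{itemize}
\item Choose $q\in[q_0,q_1)$ to maximize $\hat\lambda_{q+1}-\hat\lambda_q$. Project $\hat\Phi(x)=(\hat\phi_0(x),\ldots,\hat\phi_q(x))^T$ onto the ball of radius $B$, obtaining $\tilde\Phi(x)$.
\item Form (\ref{F}) for indices at most $q$, using the $\hat\lambda_p$ and the sample moments of $\tilde\Phi$. Let the columns of $\hat W$ be its $N$ lowest right singular vectors, and put $\hat y=\hat W^T\tilde\Phi$.
\item Form (\ref{Q}) for $r\le r_0$ from the sample cumulants of $\hat y$. Let $\hat Q_1,\ldots,\hat Q_N$ be its $N$ lowest right singular vectors in the Frobenius inner product.
\item Among the matrices $\sum_jt^{j-1}\hat Q_j$ with $t=1,\ldots,N^3$, select one whose smallest eigenvalue spacing is largest. Let $\hat\sigma$ list the components of $\hat y$ in its eigenbasis.
\end{itemize}
If (\ref{emp}) has at most $q_1$ finite eigenvalues, put $\hat\sigma=0$. The matrices in (\ref{emp}) have $O(J^N)=o(n)$ rows, and all later matrices have bounded size.

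\begin{theorem}\label{upper}
For every time series in $\mathcal P$ and every $n\ge2$,
\[
\E\min_{\pi,\pm}\sum_{k=1}^N\|\pm\hat\sigma_{\pi(k)}-\sigma_k\|^2\lesssim\delta_n^2,
\]
where $\sigma$ is given by (\ref{sigma}) and the minimum is over permutations and signs.
\end{theorem}

The proof uses three regularity properties, which hold uniformly on $\mathcal P$.
\begin{itemize}
\item[(R1)] (H) holds in the measurement coordinates, and every point of $\X$ is the vertex of a cone in $\X$ of fixed height and aperture.
\item[(R2)] Each $\phi_p$ with $p\le q_1$ extends to $\T$ with bounded $C^\beta$ norm.
\item[(R3)] If $z\in\Hs$ and $A(z,v)=\av{ev}$ for all $v\in\Hs$, then $z$ extends to $\T$ with $\|z\|_{H^2(\T)}\lesssim\|e\|$.
\end{itemize}
Property (R1) follows from (a) and (b). It suffices to prove the other two bounds on the source cube. A function there can be extended with support in $[-1/2,3/2]^N$ and then composed with $f^{-1}$, and both operations are bounded in $C^\beta$ and $H^2$. For (R2), bootstrap the identity $\psi'=-\mu(\rho_kc_k)^{-1}\int_0^s\rho_k\psi$. For (R3), put $D_k=-\rho_k^{-1}\partial_k\rho_kc_k\partial_k$, so that $z+\sum_kD_kz=e$. Expansion in the product basis gives
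\[
\|D_kz\|\le\|e\|,\qquad \av{c_kc_l(\partial_k\partial_lz)^2}=\av{D_kz\,D_lz}\le\|e\|^2\quad(k\ne l).
\]
Moreover, $A(z,z)\le\|e\|^2$ and $\|\partial_k^2z\|\lesssim\|D_kz\|+\|\partial_kz\|$. This proves (R3).

\begin{lemma}\label{spec}
There are an event of probability $1-O(n^{-2})$ and a random variable $\epsilon\ge0$, with $\E\epsilon^2\lesssim\delta_n^2$, such that the following hold on that event.
\begin{enumerate}
\item For $p\le q_1$, $\hat\lambda_p=\lambda_p+O(1/J)$. The sample moments of $(\phi_0,\ldots,\phi_{q_1})$ of order at most $r_0$ have errors at most $\epsilon$.
\item Suppose that $q<q_1$, that $\lambda_{q+1}-\lambda_q\ge\gamma>0$, and that $\epsilon$ and $1/J$ are sufficiently small. Put $\Phi=(\phi_0,\ldots,\phi_q)^T$ and $\Lambda=\operatorname{diag}(\lambda_0,\ldots,\lambda_q)$, and define $\hat\Phi,\hat\Lambda$ likewise. Then there is an orthogonal matrix $U$ with
\begin{equation}\label{close}
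\|\hat\Phi-U\Phi\|+\|\hat\Phi-U\Phi\|_n+|\hat\Lambda-U\Lambda U^T|\lesssim\epsilon.
\end{equation}
The constants in this statement also depend on $\gamma$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We may assume that $n$ is large.

\emph{Sample averages.} Define two norms on $\Sp$ by
\[
[v]_0^2=\|v\|^2+J^{-2}R(v,v),\qquad [v]_1^2=A(v,v)+R(v,v).
\]
Rescale a cone of height $1/J$ with vertex $x$ to unit size, and apply Sobolev's inequality to $v$ and $\nabla v$. Since $m-1>N/2$, this gives
\begin{equation}\label{sup}
|v(x)|\lesssim J^{N/2}[v]_0,\qquad |v(x)|+|\nabla v(x)|\lesssim J^{N/2}[v]_1\qquad(x\in\X).
\end{equation}
The event in the lemma is that, for all $u,v\in\Sp$,
\begin{equation}\label{conc}
|(A_n-A)(u,v)|\le[u]_1[v]_1/J,\qquad|\av{uv}_n-\av{uv}|\le[u]_0[v]_0/J.
\end{equation}
To bound its probability, use the matrix Bernstein inequality~\cite{Tropp} in the following form. If $Y_1,\ldots,Y_p$ are independent copies of a $d\times d$ matrix with $0\le Y\le b$ and $\E Y\le1$, then for $0<t\le1$ their average differs from $\E Y$ by more than $t$ in operator norm with probability at most $2d\exp(-3pt^2/(8b))$.

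Let $Y$ represent the one-sample form $\dot u\dot v+uv$ in a $[\cdot]_1$-orthonormal basis. Then $\E Y\le1$, and (\ref{sup}) bounds its norm by $O(J^N(1+|\dot x|^2))$. Set $Y$ to zero when $|\dot x|>\log^2n$. By (c), both the change in $\E Y$ and the probability of changing any sample decay faster than every power of $n$. Divide the sampling times into residue classes modulo $\lceil\log^2n\rceil$. Again by (c), treating the samples within each class as independent changes probabilities by an equally negligible amount. With $t=1/(2J)$, the exponent in Bernstein's inequality is at least a constant times
\[
\frac{n}{J^{N+2}\log^6n}=\frac{J^{2\beta-4}}{\log^6n}.
\]
Since $\beta>2$, a union bound over the classes proves the first inequality in (\ref{conc}) with probability $1-O(n^{-2})$. The second is proved in the same way. Assume (\ref{conc}) from now on.

\emph{Approximation and eigenvalues.} Let $\phi=\phi_p$ with $p\le q_1$, and write $\lambda=\lambda_p$ and $\omega=1+\lambda$. By (R2), its dyadic Fourier block at frequency $2^j$ has supremum $O(2^{-j\beta})$. A smooth frequency cutoff therefore gives $\phi^*\in\Sp$ with
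\begin{equation}\label{app}
\sup|\phi-\phi^*|\lesssim J^{-\beta},\qquad \sup|\nabla(\phi-\phi^*)|+R(\phi^*,\phi^*)^{1/2}\lesssim J^{1-\beta}.
\end{equation}
By (\ref{conc}), $\|v\|_n^2/\hat A(v,v)=\|v\|^2/[v]_1^2+O(1/J)$. Every $(p+1)$-dimensional subspace of $\Sp$ contains a nonzero $v$ orthogonal to $\phi_0,\ldots,\phi_{p-1}$, for which the last quotient is at most $1/\omega$. On the span of $\phi_0^*,\ldots,\phi_p^*$, it is at least $1/\omega-O(1/J)$. The min--max principle gives $\hat\lambda_p=\lambda_p+O(1/J)$.

\emph{The residual.} For $v\in\Sp$, equation (\ref{eig}) gives $\hat A(\phi^*,v)-\omega\av{\phi^*v}_n=\ell(v)+b(v)$, where
\begin{align*}
\ell(v)&=\av{\dot\phi^*\dot v-\lambda\phi^*v}_n-\av{\dot\phi^*\dot v-\lambda\phi^*v},\\
b(v)&=A(\phi^*-\phi,v)-\omega\av{(\phi^*-\phi)v}+R(\phi^*,v).
\end{align*}
Let $L_1$ and $L_2$ be the norms of the functional $\ell$ with respect to $[\cdot]_1$ and $\|\cdot\|_{H^2(\T)}$.

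If $\xi$ is a Hilbert-space-valued function of one sample, then
\begin{equation}\label{var}
\E|\av\xi_n-\av\xi|^2\lesssim n^{-1}\av{|\xi|^4}^{1/2}.
\end{equation}
Indeed, by (c) the sample at lag $l$ can be coupled to a copy that is independent of the sample at lag $0$, with disagreement probability at most $Ke^{-l/K}$. H\"older's inequality then bounds the covariance at lag $l$ by $O(e^{-l/(2K)})\av{|\xi|^4}^{1/2}$, which is summable.

For one sample, the functional in $\ell$ is bounded by a constant times $(1+|\dot x|^2)(|v(x)|+|\nabla v(x)|)$. Apply (\ref{var}), using (\ref{sup}) for $L_1$ and the Cauchy--Schwarz inequality on Fourier coefficients for $L_2$:
\[
\E L_1^2\lesssim\frac{J^N}n=J^{2-2\beta},\qquad
\E L_2^2\lesssim\frac1n\sum_{|\nu|\le J}\frac1{1+|\nu|^2}\lesssim\delta_n^2.
\]
Define $\epsilon$ to be the sum of $J^{-\beta}+L_1/J+L_2$ over $p\le q_1$, plus the absolute errors of the moments in statement 1. Then $\E\epsilon^2\lesssim\delta_n^2$, and statement 1 is proved.

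\emph{Duality.} Define $e\in\Sp$ by $\hat A(e,v)=\ell(v)+b(v)$ for $v\in\Sp$. Taking $v=e$ and using (\ref{conc}) and (\ref{app}) gives $[e]_1\lesssim J\epsilon$. The Aubin--Nitsche duality argument of finite element theory~\cite{Ciarlet} removes the factor $J$ in the $L^2$ norm. If $\|e\|\ne0$, let $z$ solve $A(z,v)=\av{ev}/\|e\|$ for all $v\in\Hs$. By (R3), its Fourier truncation $z^*\in\Sp$ satisfies
\[
\|z^*\|_{H^2(\T)}\lesssim1,\qquad A(z-z^*,z-z^*)+R(z^*,z^*)\lesssim J^{-2}.
\]
Now
\[
\|e\|=A(e,z)=A(e,z-z^*)+(A-A_n)(e,z^*)-R(e,z^*)+\ell(z^*)+b(z^*).
\]
The first three terms are $O([e]_1/J)$, and the fourth is $O(L_2)$. The last is $O(J^{-\beta})$, by (\ref{app}) and the identity
\[
A(\phi^*-\phi,z^*)=A(\phi^*-\phi,z^*-z)+\av{(\phi^*-\phi)e}/\|e\|.
\]
Thus $\|e\|\lesssim\epsilon$. By (\ref{conc}), also $\|e\|_n\lesssim[e]_0\le\|e\|+[e]_1/J\lesssim\epsilon$.

\emph{Eigenfunctions.} Define $\hat G:\Sp\to\Sp$ by $\hat A(\hat Gu,v)=\av{uv}_n$. It is symmetric in the sample inner product and satisfies $\|\hat Gu\|\le[\hat Gu]_1\lesssim\|u\|_n$. Restoring indices and writing $\hat\omega_i=1+\hat\lambda_i$, we have
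\[
\hat\omega_i\hat G\hat\phi_i=\hat\phi_i,\qquad\omega_j\hat G\phi_j^*=\phi_j^*-e_j.
\]
With $M_{ij}=\av{\hat\phi_i\phi_j^*}_n$, it follows that
\begin{equation}\label{bessel}
\sum_i(1-\omega_j/\hat\omega_i)^2M_{ij}^2=\|e_j\|_n^2\lesssim\epsilon^2.
\end{equation}
For $j\le q<i$, the factor $1-\omega_j/\hat\omega_i$ is bounded away from zero. Hence the matrix $M=(M_{ij})_{i,j\le q}$ satisfies $\|\Phi^*-M^T\hat\Phi\|_n\lesssim\epsilon$. The sample Gram matrix of $\Phi^*$ is within $O(\epsilon)$ of the identity, so the same is true of $M^TM$. The orthogonal polar factor $U$ of $M$ is therefore within $O(\epsilon)$ of $M$, and $\|\hat\Phi-U\Phi^*\|_n\lesssim\epsilon$.

The terms of (\ref{bessel}) with $i\le q$ give $\hat\Lambda U=U\Lambda+O(\epsilon)$. Finally, in the norm $\|\cdot\|$,
\[
\hat\Phi=(1+\hat\Lambda)\hat G\hat\Phi=(1+\hat\Lambda)U\hat G\Phi^*+O(\epsilon)
=(1+\hat\Lambda)U(1+\Lambda)^{-1}\Phi^*+O(\epsilon)=U\Phi+O(\epsilon).
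\]
Together with (\ref{app}), this proves (\ref{close}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{upper}]
The loss is bounded because $|\hat\sigma|\le B$. By Markov's inequality, $\epsilon$ exceeds any fixed constant with probability $O(\delta_n^2)$. We may therefore assume that $n$ is large, that the event of Lemma~\ref{spec} occurs, and that $\epsilon$ is small. The selected $q$ then has $\lambda_{q+1}-\lambda_q\ge1/(2q_1)$, so (\ref{close}) applies. Projection onto the ball cannot increase the distance to $U\Phi(x)$. Since $\tilde\Phi$ is bounded, its sample moments of order at most $r_0$ are within $O(\epsilon)$ of the moments of $U\Phi$.

We use the standard perturbation bound that an error of norm $\epsilon$ in a matrix moves a null space, or an eigenspace of a symmetric matrix, by $O(\epsilon/g)$. Here $g$ is the gap to the remaining singular values or eigenvalues, and the perturbed null space is the span of the corresponding lowest right singular vectors~\cite{SS}.

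Consider the exact system (\ref{F}) with indices at most $q$, in the product basis. Its columns for $\sigma_1,\ldots,\sigma_N$ vanish. On the other columns, (E1)--(E3) form a square triangular system of bounded size with bounded entries. The diagonal entries are positive. They are continuous functions of the $\rho_k$ and $c_k$ in the uniform norm, because the eigenvalues of (\ref{SL}) are simple. The functions allowed by (a) form a compact set in that norm. Hence the nonzero singular values of the system are bounded away from zero, uniformly on $\mathcal P$.

This system can be written in any orthonormal basis. Its tensor is $(\Lambda_3-\Lambda_1)_+(\Lambda_3-\Lambda_2)_+I$, where $\Lambda_a$ is $\Lambda$ acting on the $a$th index. The positive part of a symmetric matrix is Lipschitz in the Frobenius norm, being the projection onto a convex cone. By (\ref{close}), the sample system is thus within $O(\epsilon)$ of the exact system in the basis $U\Phi$. It follows that $\hat y=U'\sigma+O(\epsilon)$ in both $\|\cdot\|$ and $\|\cdot\|_n$, for some orthogonal $U'$. The sample cumulants of $\hat y$ are within $O(\epsilon)$ of those of $U'\sigma$.

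Each $\sigma_k$ has mean zero and variance one, and its moment of order $r_0$ is below the standard Gaussian moment by at least one. Moments are polynomials in cumulants, so $\max_{3\le r\le r_0}|\kappa_r(\sigma_k)|\gtrsim1$. By (\ref{offdiag}), the truncated system (\ref{Q}) has an $N$-dimensional null space and a uniform gap. After conjugation by $U'$, the $\hat Q_j$ are therefore within $O(\epsilon)$ of an orthonormal basis $Q_j$ of the diagonal matrices.

The difference of two diagonal entries of $\sum_jt^{j-1}Q_j$ is a nonzero polynomial of degree less than $N$. These polynomials have fewer than $N^3$ roots altogether, so one of the trial values of $t$ gives distinct entries. The orthonormal bases form a compact set, so the best spacing is bounded away from zero. A last use of the perturbation bound shows that $\hat\sigma$ is within $O(\epsilon)$ of a signed permutation of $\sigma$. Squaring and taking expectations completes the proof.
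\end{IEEEproof}

\section{Analytic Example: Separating Identical Particles with Gaussian Velocities}

Consider $N$ independent particles in $[0,1]$. Each has a uniformly distributed position and an independent centered Gaussian velocity $V$ of variance $2\pi$, and its samples at integer times are independent.

Such trajectories exist. Let a particle start at a uniform point of a circle of length 2, and cut time into cells of length $1/2$ with a uniformly random offset. In each cell, independently, let the speed run once through the quantiles of $|V|$, cyclically from a uniformly random starting quantile. The distance covered is $\av{|V|}/2=1$. Let the particle begin the cell in a random direction and reverse after a uniformly distributed distance. Its displacement over the cell is then uniform on the circle. A complete cell lies between consecutive integer times, so the samples are independent. Folding the circle onto $[0,1]$ gives the required source.

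After any mixing, the local velocity distributions are still Gaussian. The fourth-order matrix used in~\cite{L09,L17} is a multiple of the identity, and the invariant triplets of~\cite{L09} equal $(0,3,0)$ everywhere. Those two procedures therefore cannot construct the sources. In Section II, on the other hand, $\psi_{k,l}=\sqrt2\cos(\pi ls_k)$ for $l\ge1$. Equation (\ref{F}) selects the span of the functions $\sigma_k=\sqrt2\cos(\pi s_k)$. Their eigenvalues coincide, but their fourth cumulants equal $-3/2$, so (\ref{Q}) separates them.

These sources are already as hard to separate as any in $\mathcal P$. This remains true if each output may be recalibrated with knowledge of the truth.

\begin{theorem}\label{lower}
Let $K$ be sufficiently large in terms of $N$ and $\beta$. For all large $n$ and every estimator $\hat\sigma$ based on the $n$ samples,
\[
\sup_{\mathcal P}\ \E\inf_{\pi,h}\sum_{k=1}^N\|h_k(\hat\sigma_{\pi(k)})-\sigma_k\|^2\gtrsim\delta_n^2,
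\]
where the infimum is over permutations $\pi$ and monotonic functions $h_k$. This holds even if the sources are known to be the particles above and $x$ is known to be uniform on $[0,1]^N$.
\end{theorem}

\begin{IEEEproof}
We use Assouad's method~\cite{Tsy} with volume-preserving mixing functions. Let $\eta>0$ be a small constant; implied constants do not depend on it. We need smooth divergence-free vector fields $X_j$ on $\mathbb R^N$, tangent to the faces of the cube. Write $\zeta_j=\sin(\pi x_1)X_{j,1}$, where $X_{j,1}$ is the first component, and $X_\theta=\sum_j\theta_jX_j$ for signs $\theta_j=\pm1$. The $X_j$ must be mutually orthogonal in $L^2$ of the cube, as must the $\zeta_j$, and
\begin{equation}\label{fields}
\|\zeta_j\|\asymp\|X_j\|,\qquad\|X_j\|_{H^1}^2\lesssim\frac{\eta^2}n,\qquad\|X_\theta\|_{C^\beta}\lesssim\eta,\qquad\sum_j\|X_j\|^2\asymp\eta^2\delta_n^2.
\end{equation}

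For $N\ge3$, fix a smooth divergence-free field $X$ supported in the unit ball, with nonzero first component. Put $X_j(x)=\eta J^{-\beta}X(J(x-a_j))$, where the $a_j$ are the centers of $\asymp J^N$ disjoint balls of radius $2/J$ in $[1/4,3/4]^N$. The supports are disjoint, and (\ref{fields}) follows by scaling.

For $N=2$, put
\[
X_j=\frac{\eta}{\sqrt n\,|j|^2}\,(\partial_2,-\partial_1)\big[\sin(\pi j_1x_1)\sin(\pi j_2x_2)\big],
\]
where $j_1$ is a multiple of 3 and $3\le j_1\le j_2\le n^{1/(2\beta+2)}$. These fields are orthogonal. So are the $\zeta_j$, because $\zeta_j$ is proportional to
\[
\big[\cos(\pi(j_1-1)x_1)-\cos(\pi(j_1+1)x_1)\big]\cos(\pi j_2x_2).
\]
Both $\|X_j\|^2$ and $\|\zeta_j\|^2$ have order $\eta^2/(n|j|^2)$, and $\|X_j\|_{H^1}^2\asymp\eta^2/n$. The rest of (\ref{fields}) follows from $\sum_j|j|^{\beta-1}\lesssim\sqrt n$ and $\sum_j|j|^{-2}\asymp\log n$.

Let $g_\theta^t$ be the flow of $X_\theta$, put $g_\theta=g_\theta^1$, and mix the particles with $f=g_\theta^{-1}$. The flow preserves the cube and its volume, and the $C^\beta$ bound in (\ref{fields}) ensures (b). Thus the time series belongs to $\mathcal P$. Its state is uniform, and its local velocity is centered Gaussian with covariance $2\pi(Dg_\theta^TDg_\theta)^{-1}$.

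Suppose that $\theta$ and $\theta'$ differ only at $j$, and put $d(t)=\|g_\theta^t-g_{\theta'}^t\|+\|Dg_\theta^t-Dg_{\theta'}^t\|$. Subtract the differential equations of the two flows and of their Jacobians. Since the fields have bounded second derivatives and the flows preserve volume,
\[
d(t)\lesssim\int_0^t\big(d(t')+\|X_j\|_{H^1}\big)\,dt'.
\]
Gronwall's inequality gives $d(1)\lesssim\|X_j\|_{H^1}$. The Kullback--Leibler divergence between centered Gaussians with uniformly nonsingular, bounded covariances is at most a constant times the squared difference of the covariances. For the $n$ samples, it is therefore $O(n\,d(1)^2)=O(\eta^2)$. If $\eta$ is small and $\theta$ is uniformly random, Pinsker's inequality shows that every estimate of $\theta_j$ is wrong with probability at least $1/4$.

The sources are $\sigma_k^\theta=\sqrt2\cos(\pi g_{\theta,k})$. Put $\sigma_k^0=\sqrt2\cos(\pi x_k)$. The flow equation gives $|g_\theta(x)-x-X_\theta(x)|\lesssim\eta|X_\theta(x)|$, so
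\[
\sigma_1^\theta=\sigma_1^0-\sqrt2\,\pi\sum_j\theta_j\zeta_j+O(\eta|X_\theta|).
\]
Given any estimate $\tau$ of $\sigma_1^\theta$, estimate $\theta_j$ by the sign of $\av{(\sigma_1^0-\tau)\zeta_j}$. Each wrong sign contributes at least $2\pi^2\|\zeta_j\|^2$ to the squared distance between $\tau$ and the first two terms on the right. Averaging over $\theta$ and taking $\eta$ small, we obtain
\begin{equation}\label{assouad}
\E\|\tau-\sigma_1^\theta\|^2\ge\frac{\pi^2}4\sum_j\|\zeta_j\|^2-O(\eta^2)\sum_j\|X_j\|^2\gtrsim\eta^2\delta_n^2.
\end{equation}

It remains to account for the permutation and the $h_k$. All of the $\sigma_k^\theta(x)$ have the same known symmetric distribution. Let $\tau_l(x)$ have that distribution and be ordered like $\hat\sigma_l(x)$, with ties broken by $x_1$. Among couplings of two real distributions, the monotonic coupling minimizes the mean squared difference. Hence, for nondecreasing $h$,
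\[
\|\tau_l-h(\hat\sigma_l)\|\le\|\sigma_k^\theta-h(\hat\sigma_l)\|.
\]
For nonincreasing $h$, the same holds with $-\tau_l$. So, if the loss in the theorem is $\Delta^2$, a signed permutation of $(\tau_l)$ is within $2\Delta$ of $\sigma^\theta$.

Let $\tau$ be the function among the $\pm\tau_l$ that is nearest to $\sigma_1^0$. It depends only on the sample. The $\sigma_k^0$ are orthonormal, and $\|\sigma^\theta-\sigma^0\|\lesssim\eta$. Therefore, when $\Delta$ is below a small constant, $\tau$ is the function matched to $\sigma_1^\theta$. In all other cases, $\|\tau-\sigma_1^\theta\|\le2$. Thus $\|\tau-\sigma_1^\theta\|\lesssim\Delta$ always, and (\ref{assouad}) proves the theorem.
\end{IEEEproof}

\section{Discussion}

The procedure of~\cite{L09} was motivated by the amount of data that nonlinear BSS consumes. Theorems~\ref{upper} and~\ref{lower} determine that amount for the class $\mathcal P$, up to a constant factor. For two sources, a root mean squared error $\varepsilon$ requires on the order of $\varepsilon^{-2}\log(1/\varepsilon)$ samples, for every $\beta>2$. This is only a logarithm more than is needed to estimate a single mean. The reason for the gain over regression is that velocities carry information about the Jacobian of the mixing function, and passing from a Jacobian to the function suppresses rapidly varying noise.

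Some hypothesis like (H) is needed even for uniqueness. Two independent copies of a differentiable stationary Gaussian process satisfy (\ref{fact}), and so does every rotation of the pair. Thus the uniqueness statement in~\cite{L09} cannot hold without qualification. Hypothesis (H) excludes this example. For scalar sources, it describes motion between reflecting ends in a suitable coordinate.

The rate theorems have further limits. They assume exact velocities at a fixed sampling interval, and the lower bound does not apply to a continuous record. The estimator uses $\beta$ and $K$, and its constants may grow rapidly with $N$. Nothing is claimed for $\beta\le2$ or about finite-sample versions of the final independence test.

\appendix[Separating data into sources of unknown number and dimensionality]

This appendix assumes only (H). It is necessary to allow sources that do not range over open subsets of Euclidean space. For example, suppose that one source moves on a circle and two others on intervals. The circle can be joined to either interval to form a planar annulus, so the finest separation would not be unique if circles were excluded.

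Accordingly, a \emph{source variable} $s_a$ is a finite or countable list of bounded functions in $\Hs$, not all constant. A \emph{separation} is a finite family of source variables such that the pairs $(s_a,\dot s_a)$ are independent and the polynomials in all of their entries are dense in $\Hs$. The density condition expresses the invertibility of the mixing. Two variables are \emph{equivalent} if each is almost surely a function of the other.

This includes every separation of the form (\ref{mix}) in which $f$ is a coordinate transformation from a product of open sets of any dimensions. In that case $C$ is block-diagonal, with each block depending on its own source. As in Section II, Fubini's theorem shows that products of the sources' eigenfunctions form an eigenbasis. Each source can then be replaced by the equivalent list of its eigenfunctions.

Let $V_\lambda$ be the eigenspace of (\ref{eig}) with eigenvalue $\lambda>0$, and define
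\[
D_\lambda=V_\lambda\cap\operatorname{span}\{\phi_i\phi_j:\lambda_i,\lambda_j<\lambda\},\qquad P_\lambda=V_\lambda\cap D_\lambda^\perp.
\]
The general procedure is as follows.
\begin{enumerate}
\item Compute the spaces $V_\lambda$ and $P_\lambda$.
\item For each nonzero $P_\lambda$, let $y$ list an orthonormal basis of it, and solve (\ref{Q}).
\item Decompose $P_\lambda$ into the joint eigenspaces of the solutions, and call these \emph{blocks}.
\item Call a partition of the set of all blocks \emph{independent} if its groups of functions, each taken together with their time derivatives, are independent. Take the finest independent partition, and let $\sigma_a$ list bases of the blocks in its $a$th group.
\end{enumerate}
Products of eigenfunctions were used to detect product manifolds in~\cite{ZMS}. Equation (\ref{Q}) describes Harrison's center of a form~\cite{Harrison}, applied here to cumulants. Related uniqueness theorems are known for linear mixtures~\cite{GT} and for products of geodesic metric spaces~\cite{FL}.

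\begin{theorem}\label{multi}
Under (H), this procedure is well defined and produces a separation with at most $N$ sources. Every separation is obtained, up to equivalence, by grouping these sources. In particular, the finest separation is unique, and the data have a separation into two or more sources if and only if step 4 yields more than one group.
\end{theorem}

\begin{IEEEproof}
\emph{The blocks exist.} By symmetry of the cumulants, a solution of (\ref{Q}) can be moved between any two arguments. For two solutions $Q$ and $Q'$, therefore,
\begin{align*}
\kappa_r(QQ'\xi_1,\xi_2,\xi_3,\ldots)&=\kappa_r(Q'\xi_1,Q\xi_2,\xi_3,\ldots)=\kappa_r(\xi_1,Q\xi_2,Q'\xi_3,\ldots)\\
&=\kappa_r(Q\xi_1,\xi_2,Q'\xi_3,\ldots)=\kappa_r(Q'Q\xi_1,\xi_2,\xi_3,\ldots).
\end{align*}
If $\xi=(QQ'-Q'Q)\xi_1$, all cumulants of $\xi\cdot y$ of order at least three vanish. This variable is bounded, so its variance $|\xi|^2$ is zero. Thus the solutions commute and can be diagonalized simultaneously.

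\emph{Every separation gives a product eigenbasis.} Fix a separation $(s_a)$. By the density condition, $s$ determines $x$ almost surely. Given $x$, the velocities $\dot s_a$ are therefore independent, and the law of each depends only on $s_a$. If $u_a$ and $v_b$ are polynomials in $s_a$ and $s_b$, then
\begin{equation}\label{orth}
\nabla u_a^TC\nabla v_b=\operatorname{Cov}(\dot u_a,\dot v_b\mid x)
\end{equation}
vanishes for $a\ne b$ and depends only on $s_a$ for $a=b$. The product rule and independence give
\begin{equation}\label{tensor}
\En\Big(\prod_au_a,\prod_av_a\Big)=\sum_a\En(u_a,v_a)\prod_{b\ne a}\av{u_bv_b}.
\end{equation}
Let $\Hs_a$ be the closure in $\Hs$ of the polynomials in $s_a$. By continuity, products of elements of the $\Hs_a$ belong to $\Hs$ and satisfy (\ref{tensor}). Each $\Hs_a$ embeds compactly and densely in the square-integrable functions of $s_a$, so $\En$ has an orthonormal eigenbasis there. By (\ref{tensor}), products of these eigenfunctions satisfy (\ref{eig}) against all polynomials, and hence against all of $\Hs$. Their eigenvalues add, and they form an orthonormal basis of $L^2(\rho)$.

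\emph{Each block belongs to one source.} Let $E_a$ be the conditional expectation given $s_a$. It fixes the basis functions that involve only $s_a$ and annihilates the others, so it preserves $V_\lambda$. If $u=\prod_bu_b$ and $v=\prod_bv_b$ are basis functions with eigenvalues below $\lambda$, then $E_a(uv)$ is a multiple of $u_av_a$, whose factors also have eigenvalues below $\lambda$. Thus $E_a$ preserves $D_\lambda$. Being self-adjoint, it preserves $P_\lambda$ as well.

A basis function in $V_\lambda$ that involves two or more sources lies in $D_\lambda$. It follows that
\[
P_\lambda=\bigoplus_aE_aP_\lambda.
\]
The summands are independent, so the restriction of $E_a$ to $P_\lambda$ solves (\ref{Q}). Each block therefore lies in a single summand $E_aP_\lambda\subset\Hs_a$. For $u\in\Hs_a$, approximation by polynomials shows that $(u,\dot u)$ is a function of $(s_a,\dot s_a)$. Hence the separation induces an independent partition of the blocks.

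By induction on $\lambda$, every eigenfunction is a polynomial in the functions of the blocks. These polynomials are thus dense in $\Hs$. Applying $E_a$ shows that the polynomials in the blocks of group $a$ are dense in the square-integrable functions of $s_a$. So this group is equivalent to $s_a$. The same density statement shows, conversely, that every finite independent partition of the blocks is a separation.

\emph{A finest partition exists.} In any separation, choose a nonconstant entry $u_a$ of each source. The events $\nabla u_a^TC\nabla u_a>0$ have positive probability and are independent. With positive probability, they all occur, and by (\ref{orth}) the gradients are then nonzero and mutually $C$-orthogonal in $\mathbb R^N$. So there are at most $N$ sources. Since groups can be merged, every independent partition has at most $N$ groups.

The common refinement of two independent partitions is independent: factor the joint law according to the first partition, and then factor each marginal according to the second. An independent partition with the largest number of groups therefore refines all the others.
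\end{IEEEproof}

The blocks can also be computed at the rate (\ref{rate}), although here the constants depend on the time series.

\begin{corollary}
Let the independent sources range over bounded connected $C^\infty$ domains of total dimension $N$, with positive densities and positive definite velocity correlations that are smooth up to the boundary. Let $f$ be a $C^\beta$ diffeomorphism near the closure of their product, with $\beta>2$. Assume (c) and zero local mean velocity. Fix $q$ with $\lambda_q<\lambda_{q+1}$. If $K$, $B$, and $r_0$ are sufficiently large, then each block with $\lambda\le\lambda_q$ can be estimated by a list of functions whose $L^2(\rho)$ distance from an orthonormal basis of that block is $O(\delta_n)$ in probability.
\end{corollary}

\begin{IEEEproof}
For smooth Neumann problems, the eigenfunctions are smooth up to the boundary, and the solution with square-integrable right side obeys the $H^2$ estimate~\cite{Grisvard}. Applying this to each source, and bounding mixed derivatives as in Section II, gives (R1)--(R3). The proof of Lemma~\ref{spec} used only these properties, (c), and the vanishing of the local mean velocity. So it applies with $q_1=q+1$.

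Join estimated eigenvalues that differ by less than $1/\log n$. By (\ref{close}), this recovers each $V_\lambda$ to within $O(\delta_n)$ in probability. After projection onto the ball of radius $B$, the required moments have the same accuracy.

Let $G$ be the Gram matrix of the products $\phi_i\phi_j$ with $\lambda_i,\lambda_j<\lambda$, and let $T$ contain their inner products with an orthonormal basis of $V_\lambda$. Then $D_\lambda$ is the null space of $1-T^TG^+T$, where $G^+$ is the pseudoinverse. Because (\ref{Q}) has finitely many unknowns, it is equivalent to its equations with $r\le r_0$ for large $r_0$. The singular values of all these matrices do not depend on the choice of orthonormal bases. Setting estimated singular values below $1/\log n$ to zero therefore gives the correct ranks with probability tending to one. It gives the pseudoinverses and null spaces with error $O(\delta_n)$ in probability~\cite{SS}.

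Finally, the solutions of (\ref{Q}) commute, include the identity, and are closed under products. They are therefore spanned by the projections onto the blocks, and their dimension $d$ is the number of blocks in $P_\lambda$. If $d>1$, choose $t\in\{1,\ldots,d^3\}$ to maximize the $(d-1)$th largest spacing between consecutive eigenvalues of $\sum_jt^{j-1}\hat Q_j$. As in the proof of Theorem~\ref{upper}, this spacing stays away from zero. Cutting the spectrum at its $d-1$ largest spacings gives the blocks with the stated accuracy.
\end{IEEEproof}

\end{document}
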